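# ON EXTRACTING A CONDITIONALLY INDEPENDENT SAMPLE FROM A MONOTONE FUNCTION OF A LONG-MEMORY GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

Suppose that the data are an unknown strictly increasing function of a stationary Gaussian process. The covariance is also unknown. We assume that the spectral density is bounded away from zero, and that the total variation of the covariances beyond lag $l$ is $O(l^{-\alpha})$, where $\alpha>0$ may be arbitrarily small. We show that a randomized rule, using only the ranks, can discard $o(n)$ observations so that the shuffled remainder is asymptotically indistinguishable, in total variation, from a conditionally independent sample. All that is left of the dependence is one random change of location and scale of the latent variable, common to all observations. No smoothness or tail conditions are needed. Any bandwidth selector applied to the remainder therefore behaves as it would for independent data from a slightly perturbed density. For memory exponent $\alpha<\frac13$ it suffices to discard a fraction $n^{-c}$ with $c<3\alpha/2$, and this exponent is sharp. In general neither random parameter can be removed.

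*AMS subject classifications.* Primary 62G07, 62B15; secondary 62M10.

*Key words and phrases.* Bandwidth choice, deficiency, Gaussian process, long-range dependence, ranks, rejection sampling, total variation.

## 1. Introduction

Kernel density estimators often behave as though dependent data were independent, an effect that Hart (1996) calls whitening by windowing. Hart and Vieu (1990) proved that cross-validation remains optimal under fast mixing. Hall, Lahiri and Truong (1995) treated much longer ranges of dependence by modelling the data as a smooth monotone function of a Gaussian process. For covariances $\gamma(i)\sim Ci^{-\alpha}$ they found that the optimal bandwidth agrees with its independent-data version to first order if $\alpha>\frac25$, and to second order if $\alpha>\frac45$. They also analysed a plug-in rule and cross-validation.

Results of this kind treat one procedure at a time, and the agreement with independence fails on closer inspection. The error bound for the plug-in rule of Hall, Lahiri and Truong deteriorates as $\alpha$ decreases. Claeskens and Hall (2002) showed that stochastic measures of accuracy can be affected as soon as the dependence becomes long-range. This leaves the underlying question open: how much of the theory for independent data is available to someone who holds a long-range dependent sample?

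We answer it by reducing the sample itself. Let $X_i=a(Y_i)$, where $a$ is strictly increasing and $\{Y_i\}$ is stationary Gaussian with zero mean and unit variance. Write $\bar Y$ and $S^2=n^{-1}\sum(Y_i-\bar Y)^2$ for the unobserved sample mean and variance. Assume that the spectral density is bounded below and that the variation of $\gamma$ has a polynomial tail. We construct from the ranks distinct indices $\pi(1),\dots,\pi(m)$, with $m/n\to1$, such that the total variation distance between the laws of

$$(X_{\pi(1)},\dots,X_{\pi(m)})\qquad\text{and}\qquad\big(a(\bar Y+SZ_1),\dots,a(\bar Y+SZ_m)\big)$$

tends to zero. Here the $Z_i$ are independent standard normal variables, independent of $Y$. The rule knows neither $a$ nor $\gamma$, and one rule serves for all $\alpha>0$. Because the approximation is in total variation, it applies to all statistics at once.

Section 2 states this result and shows in what respects it is sharp. Section 3 describes the rule, Section 4 draws consequences for bandwidth choice, and Section 5 contains the main proof.

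The closest earlier result that we know is that of Neumann (1998). Under exponential mixing he coupled a time series with an independent sample so that the two sets of values differ in $O(n^{1/2}\log n)$ points. That coupling depends on the unknown law, and it does not give closeness in total variation. Grama and Neumann (2006) and Golubev, Nussbaum and Zhou (2010) obtained Le Cam approximations for autoregression and spectral estimation. The Hermite expansions that describe long-memory data go back, for empirical processes and kernel estimators, to Dehling and Taqqu (1989) and Csörgő and Mielniczuk (1995). Chen, Wu and Yi (2009) used the copula to estimate the marginal law of a Markov chain efficiently. Our rule combines four classical devices: the Cornish–Fisher expansion, Stein's identity, optimally weighted moment equations and rejection sampling.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The orthonormal Hermite polynomials $e_k$ satisfy $e_k'=k^{1/2}e_{k-1}$ and $(\phi e_{k-1})'=-k^{1/2}\phi e_k$. We write $d_{TV}$ for the total variation distance between the laws of two random vectors. Integrals over frequency are taken with respect to $d\omega/2\pi$ on $[-\pi,\pi]$, and the spectral density $w$ is normalized by $\gamma(j)=\int e^{ij\omega}w$. Standard facts on Wick products, Wiener chaos and Gaussian maximal correlation may be found in Janson (1997).

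## 2. Reduction to a conditionally independent sample

For $0<\alpha<1$ and $L>1$, let $\mathcal G(\alpha,L)$ be the class of covariances with $\gamma(0)=1$, $\gamma(i)\to0$,

$$\sum_{i\ge l}|\gamma(i+1)-\gamma(i)|\le Ll^{-\alpha}\quad(l\ge1),\qquad w\ge1/L. \tag{2.1}$$

The first inequality holds for some $L$ whenever $\gamma$ is ultimately monotone and $O(i^{-\alpha})$. The classes contain the invertible ARMA processes and fractional Gaussian noise with Hurst index at least $\frac12$. They also contain the ARIMA$(0,d,0)$ processes, $0<d<\frac12$, with $\alpha=1-2d$.

Summation by parts shows that the first inequality guarantees a spectral density that is continuous away from the origin. Together the two inequalities give

$$|\gamma(i)|\le\min(Li^{-\alpha},\,1-L^{-1})\quad(i\ge1),\qquad w(\omega)\le C|\omega|^{\alpha-1}. \tag{2.2}$$

The class $\mathcal G(\alpha,L)$ is compact under pointwise convergence. Within it, such convergence implies locally uniform convergence of $w$ away from the origin.

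A *rank rule* chooses distinct indices $\pi(1),\dots,\pi(m)$ using only the ranks of $X_1,\dots,X_n$ and auxiliary randomness.

**THEOREM 2.1.** *Let $0\le c<\frac12$ and $m=\lfloor n-n^{1-c}/\log n\rfloor$. There is a sequence of rank rules, depending only on $c$, such that for every $\alpha\in(2c/3,1)$ and $L>1$,*

$$\sup_{\gamma\in\mathcal G(\alpha,L)}\ \sup_a\ d_{TV}\Big[\{X_{\pi(i)}\}_{i\le m},\ \{a(\bar Y+SZ_i)\}_{i\le m}\Big]\to0. \tag{2.3}$$

*The inner supremum is over all strictly increasing functions $a$.*

With $c=0$ a single rule covers every $\alpha>0$. In Le Cam's terms, the deficiency of the observed experiment with respect to the conditionally independent one tends to zero. We do not claim the reverse, since the time order of the data carries further information. Nor do we obtain a rate of convergence in (2.3).

The next result shows that the deletions, and both random parameters, are needed.

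**THEOREM 2.2.** *Suppose that $\gamma\in\mathcal G(\alpha,L)$, that $w(\omega)\ge C^{-1}|\omega|^{\alpha-1}$ for some $C$, and that $m/n\to1$.*

(i) *If $\alpha<\frac13$ and $n-m=O(n^{1-c})$ with $c>3\alpha/2$, then the distance in (2.3) tends to 1 for every selection rule, even one that sees $Y$.*

(ii) *If $\bar Y$ is replaced by 0, then (2.3) fails, even when $\{X_{\pi(i)}\}$ is replaced by an arbitrary randomized function of the data.*

(iii) *If $\alpha<\frac12$ and $S$ is replaced by 1, then (2.3) fails in the same sense over $\mathcal G(\alpha,2L)$.*

**PROOF.** Let $\Gamma$ be the covariance matrix of $(Y_1,\dots,Y_n)$. For a smooth, compactly supported $\psi$, put $h_i=\psi\{(i-l)/n\}$ and $h=(h_1,\dots,h_n)$. Let $\hat h$ be the Fourier transform of the whole sequence. Then $\int|\hat h|^2=O(n)$ and $\int\omega^2|\hat h|^2=O(n^{-1})$. By Hölder's inequality, uniformly in $l$,

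$$h^T\Gamma^{-1}h=\sup_x(2x^Th-x^T\Gamma x)\le\int|\hat h|^2/w=O(n^\alpha). \tag{2.4}$$

For (i), let $M_3(y)$ be the third central sample moment of $y$. Take $l=0$, and choose $\psi$ supported in $(0,1)$ so that $M_3(h)$ has a nonzero limit. Put $\xi=h^T\Gamma^{-1}Y/(h^T\Gamma^{-1}h)^{1/2}$. Three Gaussian integrations by parts give

$$E\{M_3(Y)e_3(\xi)\}=6^{1/2}M_3(h)(h^T\Gamma^{-1}h)^{-3/2}.$$

Hence $\|M_3(Y)\|_2\ge C^{-1}n^{-3\alpha/2}$. Any cubic polynomial $Q$ in Gaussian variables satisfies $P(|Q|\le t\|Q\|_2)\le Ct^{1/3}$ [Carbery and Wright (2001)]. So $|M_3(Y)|\ge n^{-3\alpha/2}/\log n$ with probability tending to 1. Deleting $O(n^{1-c})$ values changes $M_3$ by $O_p\{n^{-c}(\log n)^{3/2}\}$. On the other hand, the third central moment of $\{\bar Y+SZ_i\}$ is $O_p(n^{-1/2})$. This proves (i).

For (ii), compare $a(y)=y$ with $a(y)=y+\mu_n$, where $n^{-1/2}\ll\mu_n\ll n^{-\alpha/2}$. By (2.4) with $\psi=1$ on $[0,1]$, the distance between the two laws of the data tends to 0. The sample mean separates the two proposed target laws, so their distance tends to 1. Randomization cannot increase distance.

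For (iii), let $Y''$ be an independent moving average with unit variance and coefficients proportional to the vector $h$ used in (i). Choose $t$ with $n^{-1/2}\ll t^2\ll n^{-\alpha}$. For large $n$, $Y+tY''$ is $(1+t^2)^{1/2}$ times a process with covariance in $\mathcal G(\alpha,2L)$. Summing (2.4) over $O(n)$ shifts gives $E(Y''^T\Gamma^{-1}Y'')=O(n^\alpha)$, so that $d_{TV}(Y,Y+tY'')\to0$. The sample variance separates the two proposed targets. □

## 3. An empirical deletion rule

### 3.1. Summary and main results

Under long memory the empirical quantiles of $Y$ are, up to errors of order $n^{-1/2}$, a random polynomial in the normal quantiles. The set of observed values cannot reveal this polynomial, because $a$ is unknown. Their time order does reveal it, up to an affine map, because the increments of $Y$ have short memory. We estimate the polynomial and cancel it by rejection sampling. The estimation error can be made no larger, asymptotically, than the sampling error of independent data. Artificial noise then makes up the difference.

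Let $R_i$ be the rank of $X_i$, and put $N_i=\Phi^{-1}\{R_i/(n+1)\}$. For $y\in\mathbb R^n$, with indices read modulo $n$, and a polynomial $\psi$, define

$$D_j(\psi;y)=\frac1n\sum_i(y_{i+j}-y_i)\{\psi(y_{i+j})-\psi(y_i)\}-\Big\{\frac1n\sum_i(y_{i+j}-y_i)^2\Big\}\Big\{\frac1n\sum_i\psi'(y_i)\Big\}. \tag{3.1}$$

The rule has three tuning constants: integers $K\ge2$ and $p\ge1$, and $\varepsilon>0$. Write $\Delta_jx_i=2x_i-x_{i+j}-x_{i-j}$. For $2\le k\le K$ and $1\le j,l\le p$, set

$$\Sigma_k(j,l)=\sum_{i=-\infty}^\infty\big\{\gamma(i)^k\Delta_j\Delta_l\gamma(i)+k\gamma(i)^{k-1}\Delta_j\gamma(i)\,\Delta_l\gamma(i)\big\}, \tag{3.2}$$

$$d_k(j)=2k\{1-\gamma(j)\}+2\{1-\gamma(j)^k\},\qquad V_k=(d_k^T\Sigma_k^{-1}d_k)^{-1},\qquad u_k=V_k\Sigma_k^{-1}d_k.$$

Obtain $\hat V_k$ and $\hat u_k$ by substituting $\hat\gamma(j)=n^{-1}\sum N_iN_{i+j}$ and truncating (3.2) at $|i|\le\log n$. Put $\eta=(n-m)/(2n)$, and proceed as follows.

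1. For $\theta=(\theta_2,\dots,\theta_K)$ define
$$T_\theta=(1-|\theta|^2)^{1/2}e_1+\sum_{k=2}^K\theta_ke_k,\qquad\Psi_k(\theta)=\sum_{j=1}^p\hat u_k(j)D_j\{e_k;T_\theta(N)\}.$$
Let $\hat\theta$ minimize $\sum_k\Psi_k(\theta)^2$ over $|\theta|\le1/\log n$.

2. Draw independent centred normal variables $\nu_0,\dots,\nu_{K+1}$. The variance of $\nu_k$ is 1 for $k\le2$, and $\varepsilon+(1-k\hat V_{k-1})_+$ for $k\ge3$.

3. Put $J_\theta(z)=\phi\{T_\theta(z)\}T_\theta'(z)/\phi(z)$. Keep the indices independently, index $i$ with probability
$$P_i=(1-\eta)J_{\hat\theta}(N_i)\exp\Big\{n^{-1/2}\sum_{k=0}^{K+1}\nu_ke_k(N_i)\Big\},$$
truncated to $[0,1]$.

4. Draw $\pi(1),\dots,\pi(m)$ at random, without replacement, from the kept indices.

If any step is undefined, take $\pi(i)=i$. This will have probability tending to zero. Finally, define

$$v_k=\varepsilon+\max(1,kV_{k-1})\quad(3\le k\le K+1),\qquad v_k=\sum_{i=-\infty}^\infty\gamma(i)^k\quad(k>K+1).$$

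**THEOREM 3.1.** *Let $c$ and $m$ be as in Theorem 2.1, and let $2c/3<\alpha<\frac13$. There are an integer $K_0(\alpha)>1/\alpha$ and an absolute constant $C_0$ such that, for all $K\ge K_0$ and all $p$, $\varepsilon$ and $L$,*

$$\limsup_{n\to\infty}\sup_{\gamma\in\mathcal G(\alpha,L)}d_{TV}\big[\{Y_{\pi(i)}\},\{\bar Y+SZ_i\}\big]\le C_0\sup_{\gamma\in\mathcal G(\alpha,L)}\Big\{\sum_{k\ge3}(v_k-1)^2\Big\}^{1/2}. \tag{3.3}$$

Section 5 is devoted to the proof.

### 3.2. Technical details

Put

$$\zeta_{kj}=n^{-1/2}\sum_{i=1}^n\big[e_k(Y_i)\Delta_jY_i-2\{1-\gamma(j)\}e_k'(Y_i)\big],\qquad\zeta_k=\sum_ju_k(j)\zeta_{kj}.$$

The summand is the Wick product ${:}Y_i^k\,\Delta_jY_i{:}/(k!)^{1/2}$, which lies in the chaos of order $k+1$. Its cross-covariances at lag $i$ are the terms of (3.2). By (2.1) that series converges absolutely, uniformly over $\mathcal G(\alpha,L)$. Thus $\Sigma_k$ is the limiting covariance matrix of $(\zeta_{kj})_j$, it is continuous in $\gamma$, and $\operatorname{var}\zeta_k\to V_k$.

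Since $w\ge1/L$, the process $Y$ has an independent white noise component of variance $1/L$. Conditioning on that component shows that

$$u^T\Sigma_ku\ge L^{-k-1}\int g^2,\qquad\text{where }g(\omega)=\sum_ju(j)(2-2\cos j\omega).$$

So $\Sigma_k$ is uniformly positive definite.

**LEMMA 3.1.** *For each $k\ge2$, $\{(k+1)V_k-1\}_+\to0$ as $p\to\infty$, uniformly over $\mathcal G(\alpha,L)$.*

**PROOF.** We have $V_k=\min_uu^T\Sigma_ku/(u^Td_k)^2$, which is nonincreasing in $p$. Let $w_k$ be the $k$-fold convolution of $w$. Then

$$u^Td_k=k\int gw+\int gw_k,\qquad u^T\Sigma_ku=\int g^2ww_k+k\sum_l\gamma(l)^{k-1}\Big(\int e^{il\omega}gw\Big)^2.$$

The function $(2-2\cos\omega)w$ is continuous. Take $g$ to be $2-2\cos\omega$ times an even trigonometric polynomial that is within $t$ of $\{t+(2-2\cos\omega)w\}^{-1}$. As $t\to0$, $gw\to1$ boundedly and almost everywhere. Both displayed quantities therefore converge to $k+\tau_k$, where

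$$\tau_k=\int\frac{w_k}{w}=\int w_{k-1}(x)\Big\{\int\frac{w(\omega-x)}{w(\omega)}\frac{d\omega}{2\pi}\Big\}\frac{dx}{2\pi}.$$

The logarithm of the inner integrand has integral zero, so Jensen's inequality gives $\tau_k\ge1$. Hence $\lim_pV_k\le1/(k+1)$. Uniformity follows from Dini's theorem. □

We can now derive Theorem 2.1. The ranks do not depend on $a$, so it suffices to treat $a(y)=y$. By (2.2), $|v_k-1|\le C(1-L^{-1})^k$ for $k>K+1$, with $C$ independent of $K$. In view of Lemma 3.1, the right side of (3.3) can be made arbitrarily small by choosing first $K$, and then $p$ and $\varepsilon$.

Let $\alpha_j\downarrow2c/3$, with $2c/3<\alpha_j<\frac13$. Choose tuning constants, and increasing integers $n_j$, so that the $j$th choice gives distance below $1/j$ on $\mathcal G(\alpha_j,j+1)$ for all $n\ge n_j$. Use that choice for $n_j\le n<n_{j+1}$. Every class in Theorem 2.1 is contained in $\mathcal G(\alpha_j,j+1)$ for large $j$, and (2.3) follows.

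The passage to total variation in Section 5 uses the following lemma. Bounds of this kind, and their proof by way of symmetric polynomials, are due to Roos (2015) and Han and Niles-Weed (2024).

**LEMMA 3.2.** *Take $M$ independent variables with densities $q(1+h_i)$, where $q$ is a density and $h_i\in L^2(q)$, and arrange them in random order. Put $t=M^{-1}(\|\sum h_i\|^2+\sum\|h_i\|^2)$. The chi-squared divergence of the resulting law from $q^{\otimes M}$ is at most $\sum_{l\ge1}(e^3t)^l$.*

**PROOF.** Expand the likelihood ratio according to degree in the $h_i$. These functions have mean zero, so the parts of different degrees are orthogonal. The part of degree $l$ has squared norm

$$\Big\{l!\binom Ml\Big\}^{-1}\sum_{|I|=|I'|=l}\operatorname{per}(\langle h_i,h_j\rangle)_{i\in I,j\in I'}=\Big\{l!\binom Ml\Big\}^{-1}E|s_l(x)|^2.$$

Here $s_l$ is the $l$th elementary symmetric polynomial, and $x$ is a circular complex Gaussian vector with $Ex_i\bar x_j=\langle h_i,h_j\rangle$.

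Put $r^2=|\sum x_i|^2+\sum|x_i|^2$. Since $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$, we have $|\prod(1+zx_i)|\le e^{3l/2}$ on the circle $|z|=l^{1/2}/r$. Cauchy's inequality gives $|s_l|^2\le(e^3r^2/l)^l$. Finally, $Er^{2l}\le l!(Mt)^l$ by Minkowski's inequality, and $\binom Ml\ge(M/l)^l$. □

## 4. Consequences for bandwidth choice

Let $F_{\mu,\beta}$ be the law of $a(\mu+\beta Z_1)$, so that $F_{0,1}$ is the marginal law of the data. By Theorem 2.1 and maximal coupling, on an enlarged probability space

$$P\{X_{\pi(i)}=a(\mu^*+\beta^*Z_i)\text{ for all }i\le m\}\to1. \tag{4.1}$$

Here $(\mu^*,\beta^*)$ is independent of the $Z_i$ and is distributed as $(\bar Y,S)$. In particular, $|\mu^*|+|\beta^*-1|=O_p(n^{-\alpha/2})$.

**THEOREM 4.1.** *Assume the conditions of Theorem 2.1. Let $t_m$ be a statistic, $\vartheta_m$ a Borel function and $r_m$ a constant. Suppose that, whenever $(\mu_m,\beta_m)\to(0,1)$, the variable $r_m\{t_m-\vartheta_m(\mu_m,\beta_m)\}$ has limit law $\mathcal L$ under independent sampling from $F_{\mu_m,\beta_m}$. Then*

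$$r_m\{t_m(X_{\pi(1)},\dots,X_{\pi(m)})-\vartheta_m(\mu^*,\beta^*)\}$$

*has limit law $\mathcal L$. If the $\vartheta_m$ are uniformly Lipschitz near $(0,1)$ and $r_m=o(n^{\alpha/2})$, then $\vartheta_m(\mu^*,\beta^*)$ may be replaced by $\vartheta_m(0,1)$.*

**PROOF.** The hypothesis implies convergence uniformly over any shrinking neighbourhoods of $(0,1)$. Use (4.1) and condition on $(\mu^*,\beta^*)$. The last assertion follows from Slutsky's lemma. □

For bandwidth choice, take $t_m$ to be the logarithm of a selector and $\vartheta_m$ that of the optimal bandwidth for independent data. The relevant rates are $r_m=m^{1/10}$ for cross-validation [Hall and Marron (1987)] and $r_m=m^{1/2}$ for the plug-in rule of Hall, Sheather, Jones and Marron (1991).

Whenever such a limit theorem holds in the locally uniform form above, it holds for the retained data for every $\alpha>0$, with the same rate and limit law, about the optimum for $F_{\mu^*,\beta^*}$. For cross-validation, under the Lipschitz condition, the optimum for the true marginal law may be used when $\alpha>\frac15$. The hypotheses to be checked involve independent data only.

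If $a$ is affine, local uniformity is automatic for location-invariant, scale-equivariant selectors. In that case (4.1) also shows that every affine-invariant statistic has asymptotically its independent-data law. For example, any affine-invariant test of normality keeps its asymptotic level.

## 5. Proof of Theorem 3.1

By compactness it suffices to treat covariances $\gamma=\gamma_n\in\mathcal G(\alpha,L)$ that converge pointwise. Write $x_n\prec y_n$ if $|x_n|/y_n=O_p\{(\log n)^C\}$ for some $C$. Unless another range is stated, bounds are uniform in $1\le i\le n$ and $|y|\le\log n$. We discard without comment events whose probability tends to zero. In particular, we assume that $\max|Y_i|\le2(\log n)^{1/2}$.

Put $\bar e_k=n^{-1}\sum e_k(Y_i)$, $k_0=\lfloor1/\alpha\rfloor+1$ and $\delta_n=n^{-3\alpha/2}$. Note that $\delta_n\ge n^{-1/2}$, and that $\delta_n/\eta$ tends to zero at a polynomial rate. Since $E\{e_k(Y_0)e_k(Y_i)\}=\gamma(i)^k$,

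$$\bar e_1=O_p(n^{-\alpha/2}),\quad\bar e_2=O_p(n^{-\alpha}),\quad\bar e_k=O_p(\delta_n)\ \ (k\ge3),\quad\sup_{k\ge k_0}nE\bar e_k^2\le C. \tag{5.1}$$

The maximal correlation of two Gaussian vectors is their largest canonical correlation. Using (2.2) and $w\ge1/L$, we obtain for any square integrable $\psi$

$$\operatorname{var}\Big\{n^{-1}\sum_i\psi(Y_{i-p},\dots,Y_{i+p})\Big\}\le Cn^{-\alpha}E\psi^2. \tag{5.2}$$

**PART 1. POLYNOMIAL APPROXIMATION.** Define

$$P=\sum_{k=1}^{k_0}\bar e_ke_k,\qquad\tilde P=\sum_{k=1}^{k_0}k^{-1/2}\bar e_ke_{k-1},\qquad G=\Phi-\phi\tilde P,\qquad H=\Phi^{-1}\circ G.$$

Then $G'=\phi(1+P)$. We may assume that $\max_{1\le k\le k_0}|\bar e_k|\le n^{-\alpha/3}$, so that $H$ is well defined and increasing on $|y|\le4\log n$.

For complex $|z|\le3\log n$ and $|t|\le n^{\alpha/4}$, the equation

$$dy/dt=\tilde P(y)/\{1+tP(y)\},\qquad y(0)=z,$$

has a holomorphic solution with $|y-z|\le1$. For real $z$ and $t$, the quantity $\Phi(y)-t\phi(y)\tilde P(y)$ is constant along the solution. Hence $y(1)=H^{-1}(z)$.

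The Taylor coefficients of $y$ in $t$ are polynomials in $z$. By Cauchy's inequalities, truncation at an order depending only on $\alpha$ gives a polynomial $Q$ such that $H^{-1}-Q$ and its derivative are $O(n^{-3})$ on $|z|\le2\log n$.

Let $q_1$ be the $N(\bar Y,S^2)$ density. Truncating the series for $\log(1+P)$ gives a polynomial

$$\Lambda_0=\log(q_1/G')+O(n^{-3}),$$

whose coefficients are fixed smooth functions of $(\bar e_1,\dots,\bar e_{k_0})$. Let $K_0(\alpha)\ge k_0$ bound the degrees of $Q$ and $\Lambda_0$.

The signed measure $dG$ has mean $\bar Y$ and variance $S^2$. So does $Q(Z_1)$, given $Y$, up to errors $O(n^{-2})$. Thus $Q=\bar Y+ST_{\theta^*}$ for some $\theta^*$, up to errors $O(n^{-2})$ in the coefficients. Taylor expansion and (5.1) give $G(y)-\Phi\{(y-\bar Y)/S\}=O_p(\delta_n)$ on $[-2,2]$, which bounds the nonlinear coefficients of $Q$. Using $G'=\phi(H)H'$, we conclude that

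$$\theta^*=O_p(\delta_n),\qquad T_{\theta^*}\{H(y)\}=\frac{y-\bar Y}{S}+O(n^{-1}),\qquad\log J_{\theta^*}\{H(y)\}=\Lambda_0(y)+O(n^{-1}). \tag{5.3}$$

**PART 2. THE NORMAL SCORES.** For fixed $0<\sigma^2<1/(2L)$, write $Y_i=U_i+\sigma Z_i'$, where $Z'$ is standard white noise independent of the Gaussian process $U$. Put $\varrho=1-\sigma^2$ and $\bar\phi(y)=n^{-1}\sum\phi_\sigma(y-U_i)$.

The $k$th Hermite coefficient of $\bar\phi/\phi$ is $E(\bar e_k|U)$. Its difference from $\bar e_k$ has variance $(1-\varrho^k)/n$. For $k>k_0$ its second moment is at most $C\varrho^k/n$. Therefore

$$n^{1/2}(\bar\phi-G')/\phi\quad\text{is tight in }L^2(\phi). \tag{5.4}$$

Let $F_n$ be the empirical distribution function of $Y$, and put $A_n=n^{1/2}(F_n-G)$. Given $U$, the $Y_i$ are independent. Apply Bernstein's inequality to all intervals whose endpoints are quantiles of $\bar\phi$ of orders $j/n$. By monotonicity, simultaneously for all intervals $I$,

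$$n^{1/2}\Big|F_n(I)-\int_I\bar\phi\Big|\prec\Big(\int_I\bar\phi\Big)^{1/2}+n^{-1/2}.$$

By (5.4) and the Cauchy–Schwarz inequality, $|\int_I(\bar\phi-G')|\le O_p(n^{-1/2})\Phi(I)^{1/2}$. Also $G(I)\le2\Phi(I)+n^{-1}$. Hence, uniformly in $y,y'\in[-\infty,\infty]$,

$$A_n(y)-A_n(y')\prec|\Phi(y)-\Phi(y')|^{1/2}+n^{-1/2}. \tag{5.5}$$

Put $z_i=H(Y_i)$, $t_i=\Phi(-|Y_i|)$ and $r_i=(nt_i)^{-1/2}$. We may assume that $\min nt_i\ge1/\log n$, and a first moment bound then gives $\sum r_i^2\prec1$. By (5.3), $z_i-Y_i\prec n^{-\alpha/2}$. By (5.5),

$$\Phi(N_i)-\Phi(z_i)=n^{-1/2}A_n(Y_i)+O(n^{-1})\prec t_ir_i.$$

It follows that

$$N_i-z_i\prec r_i,\qquad N_i-z_i-n^{-1/2}\frac{A_n(Y_i)}{\phi(Y_i)}\prec r_i^2+n^{-\alpha/2}r_i. \tag{5.6}$$

Indeed, when $r_i$ is below a suitable negative power of $\log n$, this is Taylor's formula for $\Phi^{-1}$, whose first two derivatives are $\prec t_i^{-1}$ and $\prec t_i^{-2}$. Otherwise it holds because each term on the left is $\prec1$.

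In particular, $n^{-1}\sum(N_i-Y_i)^2\prec n^{-\alpha}$. The variance of $n^{-1}\sum Y_iY_{i+j}$ is $O(n^{-\alpha})$ uniformly in $j$, so $\hat\gamma(j)-\gamma(j)\prec n^{-\alpha/2}$ uniformly in $|j|\le2\log n$. Thus $\hat u_k-u_k$ and $\hat V_k-V_k$ are $o_p(1)$. The variances of the $\nu_k$ are bounded below, so we may compute them from the true $V_k$ at a cost $o(1)$ in total variation. From now on $\nu$ is independent of all other variables.

**PART 3. THE RETENTION PROBABILITIES.** Fix $2\le k\le K$ and $j\le p$. The first average in (3.1) equals $n^{-1}\sum\psi(y_i)\Delta_jy_i$. The increments $Y_{i+j}-Y_i$ have summable covariances, so their mean square is $2-2\gamma(j)+O_p(n^{-1/2})$. Since $\bar e_{k-1}=o_p(1)$,

$$n^{1/2}D_j(e_k;Y)=\zeta_{kj}+o_p(1).$$

The same holds with $\tilde Y=(Y-\bar Y)/S$ in place of $Y$. This is because $D_j(\psi;\tilde Y)=S^{-1}D_j[\psi\{(\cdot-\bar Y)/S\};Y]$, and $D_j$ is linear in $\psi$ and vanishes for affine $\psi$.

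Apart from $O(1)$ indices affected by the cyclic convention, $n$ times the $i$th partial derivative of $D_j(e_k;\cdot)$ at $\tilde Y$ equals

$$W_i=e_k'(Y_i)\Delta_jY_i+\Delta_j\{e_k(Y_i)\}-2\{1-\gamma(j)\}e_k''(Y_i),$$

up to an error $\prec n^{-\alpha/2}$. The Hermite equation $ye_k'-e_k''=ke_k$ gives $E(W_i|Y_i)=d_k(j)e_k(Y_i)$.

Expand about $\tilde Y$, using (5.3) and (5.6). The quadratic remainder is $\prec n^{-1}\sum r_i^2\prec n^{-1}$, and $\sum r_i\prec n^{1/2}$. Therefore

$$n^{1/2}D_j\{e_k;T_{\theta^*}(N)\}=\zeta_{kj}+n^{-1}\sum_iW_i\frac{A_n(Y_i)}{\phi(Y_i)}+o_p(1).$$

We claim that

$$n^{-1}\sum_iW_i\frac{A_n(Y_i)}{\phi(Y_i)}=d_k(j)\int e_kA_n\,dy+o_p(1). \tag{5.7}$$

Divide the line into $\lfloor n^{\alpha/5}\rfloor$ intervals of equal normal probability. On each, replace $A_n$ by its value at an endpoint, using the value 0 on the two unbounded intervals. By (5.5), this changes each side of (5.7) by an amount $\prec n^{-\alpha/10}$. Here we use $n^{-1}\sum1/\phi(Y_i)\le C\sum r_i^2$, and the fact that $|y|>\log n$ contributes negligibly to the integral.

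On a bounded interval $I$ of the partition, $1/\phi\le Cn^{\alpha/5}$. By (5.2), the average of $W_i1_I(Y_i)/\phi(Y_i)$ has standard deviation $O(n^{\alpha/5-\alpha/2})$, and its mean is $d_k(j)\int_Ie_k$. Summing over $I$ gives a further error $\prec n^{-\alpha/10}$. This proves (5.7).

Integration by parts gives

$$\int e_kA_n\,dy=-(k+1)^{-1/2}n^{1/2}\bar e_{k+1}1\{k+1>k_0\}.$$

Next, $\Psi_k$ is a polynomial in the Hermite coefficients of $T_\theta$. By (5.2) and Part 2, its coefficients converge in probability. Its derivative with respect to $\theta_l$ at 0 is $\sum_ju_k(j)E\{W_0e_l(Y_0)\}+o_p(1)$, which equals $1\{k=l\}+o_p(1)$. So the Jacobian of $\Psi$ is $I+o_p(1)$, uniformly on $|\theta|\le1/\log n$. Comparing $\hat\theta$ with the point $\theta^*-\Psi(\theta^*)$, we obtain

$$n^{1/2}(\hat\theta_k-\theta_k^*)=-\zeta_k-\int e_kA_n\,dy+o_p(1). \tag{5.8}$$

For $|\theta|\prec\delta_n$, the derivative of $\log J_\theta(z)$ in $z$ is $\prec\delta_n$. Its derivative in $\theta_k$ is $e_k'-ze_k=-(k+1)^{1/2}e_{k+1}$, up to an error $\prec\delta_n$. Also $z_i-\tilde Y_i\prec\delta_n$. Combining (5.3), (5.6) and (5.8), we find that

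$$\log\{P_i/(1-\eta)\}-\Lambda(Y_i)\prec\delta_nr_i,$$

where

$$\Lambda(y)=\Lambda_0(y)+n^{-1/2}\sum_{k=0}^{K+1}\{\nu_k+\rho_k+o_p(1)\}\,e_k\Big(\frac{y-\bar Y}{S}\Big). \tag{5.9}$$

The $o_p(1)$ terms are functions of $Y$ alone, $\rho_0=\rho_1=\rho_2=0$, and

$$\rho_k=k^{1/2}\zeta_{k-1}-n^{1/2}\bar e_k1\{k>k_0\}\qquad(3\le k\le K+1).$$

The polynomial $\Lambda$ has degree at most $K+1$, and its coefficients are $\prec\delta_n$.

Let *scheme I* keep index $i$ with probability $(1-\eta)e^{\Lambda(Y_i)}1\{|Y_i|\le\log n\}$, and then perform step 4. These probabilities and the $P_i$ all lie in $[1-3\eta/2,1-\eta/2]$, so at least $m$ indices are kept with probability tending to 1. Given $(Y,\nu)$, the squared Hellinger distance between the two vectors of retention indicators is $\prec\eta^{-1}\delta_n^2\sum r_i^2$, which is $o_p(1)$. We may therefore replace the rule by scheme I.

**PART 4. A CONDITIONAL LIMIT THEOREM.** Fix a small $\kappa>0$, and let $k_0'$ be the exponent conjugate to $k_0$. By (2.2), $w$ is dominated by a fixed function in $L^{k_0'}$. There is thus a fixed even trigonometric polynomial $\tilde w$ such that, for large $n$,

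$$1/(2L)\le\tilde w\le w,\qquad\sup\omega^2(w-\tilde w)\le\kappa,\qquad\|w-\tilde w\|_{k_0'}\le\kappa.$$

To find it, approximate uniformly a continuous function that lies just below the limit of $w$ outside a small neighbourhood of the origin, and drops just below $1/L$ near the origin.

Write $Y=U^0+U^1+\sigma Z'$, with independent components having spectral densities $w^0=w-\tilde w$, $\tilde w-\sigma^2$ and $\sigma^2$. Thus $U=U^0+U^1$. Given $U^0$, the process $Y$ has a fixed finite range of dependence.

For $k=1,2$, put $\iota_k=n^{1/2}\{\bar e_k-E(\bar e_k|U^0)\}$. These variables have bounded variances. Let $q$ be the normal density under which $e_k$ has mean $E(\bar e_k|U^0)$ for $k=1,2$. Then $\log(q_1/q)$ is a quadratic with coefficients $O_p(n^{-1/2})$.

Let $F^*$ be the empirical distribution function of the $m$ values of $Y$ selected by scheme I. The random deletions in steps 3 and 4 add variance $O(\eta n)=o(n)$ to any count. So, for fixed $t$,

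$$F^*(t)=\int_{-\log n}^te^\Lambda dF_n\Big/\int_{-\log n}^{\log n}e^\Lambda dF_n+o_p(n^{-1/2}).$$

Substitute $F_n=G+n^{-1/2}A_n$. Use (5.9) in the integrals against $dG$, and integrate by parts in those against $dA_n$. Put $\Phi_k(t)=\int_{-\infty}^t\phi e_k$, and note that $A_n(t)=\sum_{k>k_0}\Phi_k(t)n^{1/2}\bar e_k$. The result is

$$n^{1/2}\Big\{F^*(t)-\int_{-\infty}^tq\Big\}=\sum_{k\ge1}\Phi_k(t)\xi_k+o_p(1), \tag{5.10}$$

where

$$\xi_k=\begin{cases}\nu_k+\iota_k,&k=1,2,\\ \nu_k+k^{1/2}\zeta_{k-1},&3\le k\le K+1,\\ n^{1/2}\bar e_k,&k>K+1.\end{cases}$$

For $k\ge3$ we have $\operatorname{var}\xi_k=v_k+o(1)$. The series may be truncated with uniformly small mean square error, by (5.1) and because $\sum\Phi_k(t)^2\le1$.

Given $U^0$, and apart from $\nu$, any finite set of the $\xi_k$ consists of normalized sums of finitely dependent polynomial variables. Their averaged conditional fourth moments are $O_p(1)$, so the central limit theorem for finitely dependent arrays applies conditionally.

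The conditional covariances are averages of polynomials in boundedly many consecutive values of $U^0$. They therefore differ by $o_p(1)$ from their expectations. Those expectations vanish off the diagonal, because the part of $\xi_k$ not involving $\nu$ lies in the $k$th chaos, as does its conditional mean.

Put $\bar\xi_k=E(\xi_k|U^0)$. We have shown that, up to $o_p(1)$ in the bounded Lipschitz metric, finitely many $\xi_k$ are conditionally independent and normal. For $k\ge3$ their means are $\bar\xi_k$ and their variances are $v_k-E\bar\xi_k^2$.

The conditional means are small. Let $\gamma^0$ be the covariance of $U^0$. For $k>K+1$, the Hausdorff–Young inequality gives $E\bar\xi_k^2\le\sum_i|\gamma^0(i)|^k\le\kappa^k$. For $k\le K$, $E(\zeta_k|U^0)$ is the corresponding sum of Wick products in $U^0$. Its variance is given by (3.2), with $\gamma^0$ in place of $\gamma$ and weights $(1-|i|/n)_+$. It is therefore at most

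$$\sup g^2w^0+k\int(gw^0)^2,\qquad g(\omega)=\sum_ju_k(j)(2-2\cos j\omega).$$

Since $|g|\le C\omega^2$, we conclude that $\sum_{k\ge3}E\bar\xi_k^2\le C\kappa$.

The target sample $\{\bar Y+SZ_i\}$ also satisfies (5.10). Its coefficients $\xi_k$ are asymptotically independent standard normal variables, with $\iota_k$ added for $k=1,2$. The two conditional limits thus agree for $k\le2$. For $k\ge3$, note that the squared Hellinger distance between $N(x,v)$ and $N(0,1)$ is at most an absolute constant times $x^2+(v-1)^2$.

Now fix finitely many points $t$, and add independent $N(0,s^2)$ noise, $s>0$, to each $n^{1/2}F^*(t)$. Do the same for the target sample. This smoothing converts bounded Lipschitz approximation into total variation approximation. Hence the distance between the two smoothed vectors, each taken jointly with $U^0$, has upper limit at most

$$C_0\sup_\gamma\Big\{\sum_{k\ge3}(v_k-1)^2\Big\}^{1/2}+C\kappa^{1/2}. \tag{5.11}$$

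This bound does not depend on $s$ or on the chosen points.

**PART 5. PASSAGE TO TOTAL VARIATION.** We first make the retention probabilities free of $Z'$. Define $\Lambda^\dagger$ by making three changes in (5.9):

- drop the $o_p(1)$ terms;
- replace $e_k\{(y-\bar Y)/S\}$ by $e_k(y)$;
- replace the $\rho_k$, and the $\bar e_k$ that enter $\Lambda_0$, by their conditional means given $U$.

By the Gaussian Poincaré inequality, $\rho_k$ and $n^{1/2}\bar e_k$ differ from their conditional means by $O(\sigma)$ in $L^2$. Given $(U^0,U^1,Z')$, the coefficient vectors of $n^{1/2}\Lambda$ and $n^{1/2}\Lambda^\dagger$ are normal, with nonsingular and asymptotically equal covariances. Let *scheme II* use $\Lambda^\dagger$ in place of $\Lambda$. Then, jointly with $U^0$, the outputs of schemes I and II are within $C\sigma+o(1)$ in total variation, where $C$ does not depend on $\sigma$.

Partition the line into the two tails beyond $\pm M$ and cells of length $l\le1$ between them. We show that, for both scheme II and the target, nearly all the information lies in the cell counts.

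*Positions within cells.* Intersect each cell $B$ with $[-\log n,\log n]$, and let $q^B$ be the normalized restriction of $q$ to $B$. Condition on $(U^0,U^1,\nu)$. The observations and their retention indicators are then independent over $i$, and a kept value has subdensity

$$f_i(y)=(1-\eta)e^{\Lambda^\dagger(y)}\phi_\sigma(y-U_i).$$

Condition further on the sets $\mathcal K_B$ of kept indices in each cell. The kept values in $B$ are independent with densities $q^B(1+h_i)$, where $1+h_i=f_i/\{f_i(B)q^B\}$. By Lemma 3.2, replacing the shuffled values in every cell by independent draws from $q^B$ costs at most $C(\sum_Bt_B)^{1/2}$ in total variation, where

$$t_B=|\mathcal K_B|^{-1}\Big(\Big\|\sum_{i\in\mathcal K_B}h_i\Big\|^2+\sum_{i\in\mathcal K_B}\|h_i\|^2\Big).$$

We have $|\mathcal K_B|=nq(B)\{1+o_p(1)\}$. Given $(U^0,U^1,\nu)$, the mean of the numerator, divided by $nq(B)$, is at most

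$$\frac2{nq(B)}\sum_{i=1}^nf_i(B)\|h_i\|^2+n\min_x\int_B\Big(\frac{\bar\phi e^{\Lambda^\dagger}}q-x\Big)^2q. \tag{5.12}$$

Consider the second term. Both $\Lambda^\dagger-\Lambda_0$ and $\log(q_1/q)$ are polynomials with coefficients $O_p(n^{-1/2})$. Also $G'/\phi$ and $q/\phi$ tend uniformly to 1. By (5.4), the function $n^{1/2}(\bar\phi e^{\Lambda^\dagger}/q-1)$, restricted to $|y|\le\log n$, is within $o_p(1)$ of a tight sequence in $L^2(\phi)$. Projections onto step functions converge to the identity uniformly on compact sets. So the sum over $B$ of the second terms tends to zero in probability when $n\to\infty$, then $l\to0$, and then $M\to\infty$.

For the first term, let $\chi_B^2(u)$ be the chi-squared divergence of $\phi_\sigma(\cdot-u)$ from $\phi$, after both are conditioned on the untruncated cell $B$. Put

$$I_B(u)=P(Y_0\in B\mid U_0=u)\,\chi_B^2(u)/\Phi(B).$$

The functions $e^{\Lambda^\dagger}$ and $q/\phi$ tend uniformly to 1. Truncation at $\log n$ has negligible relative effect, since $\max|U_i|=O_p\{(\log n)^{1/2}\}$. The first term of (5.12) is therefore at most $3n^{-1}\sum I_B(U_i)+o_p(1)$. It remains to bound $\sum_BEI_B(U_0)$.

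On $[-M,M]$ the slope of $\log\{\phi_\sigma(y-u)/\phi(y)\}$ is at most $C(1+|u|)$, where $C$ now depends on $M$ and $\sigma$. So $I_B(u)\le Cl^2e^{C|u|}$ for an inner cell, and the inner cells contribute $O(l)$ in all.

For $B=(M,\infty)$, note that the density of $U_0$ given $Y_0=y$ is $\varphi(u-\varrho y)$, where $\varphi$ is the $N(0,\varrho\sigma^2)$ density. Substituting $u=\varrho M+x$ gives

$$1+EI_B(U_0)=\int E\,\varphi(x-\varrho O_x)\,dx,$$

where $O_x$ is an $N(x-\sigma^2M,\sigma^2)$ variable conditioned to be positive. As $M\to\infty$, $O_x\to0$ in probability. For $x\le0$ the integrand is at most $\varphi(x)$. For $x>0$, $O_x$ is stochastically smaller than an $N(x,\sigma^2)$ variable conditioned to be positive, so the integrand is at most

$$\varphi(\sigma^2x/2)+2\varphi(0)\Phi\{-\sigma x/(2\varrho)\}.$$

Dominated convergence gives $EI_B(U_0)\to0$, and the lower tail is symmetric. Thus $\sum t_B\to0$ in probability in the same iterated limit.

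It follows that the output of scheme II is approximated in total variation by the following construction from $U^0$ and its cell counts: arrange the cell labels in random order, and fill in independent values from the densities $q^B$. The same construction approximates the target sample. Indeed, for that sample every $f_i$ is replaced by $q_1$, and $n^{1/2}(q_1/q-1)$ is within $o_p(1)$ of a quadratic with $O_p(1)$ coefficients.

*Cell counts.* It remains to compare the two count vectors, jointly with $U^0$. We use a smoothing argument of the kind studied by Röllin and Ross (2015).

In scheme II, condition on $(U^0,U^1,\nu)$ and on the selected indices. The cell labels are then independent. At least $m/2$ selected indices have $|U_i|\le2$, and for these every cell has probability bounded below. The count vector therefore contains, as a conditionally independent summand, a multinomial vector with equal cell probabilities and a number of trials of order $n$.

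Moving one unit between two cells changes the law of such a vector by $O(n^{-1/2})$ in total variation. To see this, condition on the sum of the two cells and use the bound on the largest binomial probability. The same statements hold for the target sample.

Consequently, adding rounded normal noise of standard deviation $smn^{-1/2}$ to each cumulative count changes either law by at most $Cs+o(1)$. Here $C$ depends on $\sigma$ and the partition. After this smoothing, and a return from scheme II to scheme I at cost $C\sigma+o(1)$, the two count vectors are within the bound (5.11).

Now take limits in the order $n\to\infty$, $s\to0$, $l\to0$, $M\to\infty$, $\sigma\to0$ and $\kappa\to0$. All errors vanish except the first term of (5.11). This proves (3.3). □
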